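# A sharp representer theorem for deep kernel learning with Lipschitz kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the infinite-sample and the finite-sample representer theorem of Bohn, Griebel and Rieger for compositions of functions from reproducing kernel Hilbert spaces. We prove that minimizers exist and are kernel integrals with explicitly bounded densities if the outer kernels and the loss are locally Lipschitz. No differentiability or convexity is needed. For Gaussian mixture kernels the Lipschitz condition is also necessary, at every depth: if one outer kernel violates it, the representation fails for a generic nontrivial least-squares problem. Furthermore, we show that $m$ kernel centers per layer suffice to attain the optimal value up to $O(1/m)$, independently of the sample size, and that this rate is optimal.

## 1 Introduction

Kernel methods are computable because of the representer theorem. A minimizer of a regularized empirical risk over a reproducing kernel Hilbert space (RKHS) is a combination of the kernel translates at the $N$ data points, see [12]. For a general data distribution and a convex loss, the sum becomes an integral, see [5] and [13, Chapter 5]. This infinite-sample version underlies much of the stability theory of support vector machines.

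Deep kernel methods replace the single RKHS function by a composition of $L$ such functions. Building on the two-layer result of Dinuzzo [7], Bohn, Griebel and Rieger [3] proved a finite-sample and an infinite-sample representer theorem for all $L$. The finite-sample theorem has since been carried over to infinite-dimensional hidden spaces [10], to superposition networks [4] and to Banach space models [2, 8]. In all these results the size of the representation grows with $N$. For the infinite-sample theorem we know of no improvement on [3]. It assumes that a minimizer exists, that all kernels are continuously differentiable, and that the loss is convex and differentiable. This excludes the hinge loss, the Laplace kernel, and also the first-order Matérn kernel used in the experiments of [3].

In this paper we determine the regularity that the theorem requires. Local Lipschitz continuity of the $L-1$ outer kernels is sufficient, and the innermost kernel need not even be continuous. Conversely, among the radial kernels that are positive definite in every dimension, the theorem holds for all distributions *only if* each outer kernel is Lipschitz. The sufficiency proof bounds the coefficients uniformly in $N$. We use this to replace the $N$ centers per layer by $O(1/\varepsilon)$ centers at the price of an error $\varepsilon$.

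Section 2 fixes the setting and recalls the results of [3]. Section 3 contains the three theorems and compares them with other work. Section 4 shows by two examples that the rate $1/m$ and the doubly exponential dependence of the density bounds on $L$ are unavoidable. Section 5 concludes, and Appendix A completes the necessity proof.

## 2 Learning with compositions of reproducing kernel Hilbert spaces

### 2.1 The minimization problem

Let $\Omega$ and $Y$ be measurable spaces and let $P$ be a probability measure on $\Omega\times Y$. For $l=1,\dots,L$ let $H_l$ be an RKHS of functions $D_l\to\mathbb R^{d_l}$ with matrix-valued kernel $K_l$, so that $c^Tg(u)=\langle g,K_l(\cdot,u)c\rangle$. Here $D_L=\Omega$, and for $l<L$ the set $D_l\subseteq\mathbb R^{d_{l+1}}$ contains all values of all functions in $H_{l+1}$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for RKHS and spectral norms.

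For a tuple $f=(f_1,\dots,f_L)$ let $f_{j:k}=f_j\circ\dots\circ f_k$, which is the identity if $j>k$. We minimize

$$J(f)=\int\mathcal L\big(y,f_{1:L}(x)\big)\,dP(x,y)+\sum_{l=1}^L\Theta_l\big(\|f_l\|^2\big).$$

The integral is called the risk. A *minimizer* is a global one. A tuple is *layerwise minimal* if each $f_l$ is a local minimizer of $J$ when the other layers are fixed.

### 2.2 The known representer theorems

Let $P$ be finitely supported with inputs $x_1,\dots,x_N$, and let the $\Theta_l$ be strictly increasing. Then every minimizer has the form

$$f_l=\sum_{i=1}^NK_l\big(\cdot,f_{l+1:L}(x_i)\big)c_{l,i},\qquad c_{l,i}\in\mathbb R^{d_l},\tag{1}$$

see [3, Theorem 1]. Indeed, the orthogonal projection of $f_l$ onto the space of such sums has the same values at the points $f_{l+1:L}(x_i)$, and it has a smaller norm unless it equals $f_l$.

For general $P$, [3, Theorem 2] assumes $\Theta_l(s)=\lambda_ls$ and bounded $C^1$ kernels with bounded derivatives. The loss must be convex and differentiable, and both the loss and the modulus of its derivative must be bounded by an integrable function of $y$ plus an increasing function of the modulus of the second argument. The conclusion is that a minimizer, if there is one, satisfies

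$$f_l=\int K_l\big(\cdot,f_{l+1:L}(x)\big)\,a_l(x,y)\,dP(x,y),\qquad a_l\in L_1(P;\mathbb R^{d_l}),\tag{2}$$

for all $l$, in the sense of Bochner integrals.

## 3 Representer theorems for Lipschitz kernels

The Laplace kernel $K_1(u,v)=e^{-|u-v|}$ on $\mathbb R$ shows the difficulty. Its RKHS is the Sobolev space of order one, which contains non-Lipschitz functions such as $|u|^{2/3}e^{-u^2}$. Hence the risk need not be locally Lipschitz in $f_2$. However, a function of the form (2) inherits the Lipschitz continuity of the kernel. So an *optimal* outer layer is more regular than a general element of its space, and this regularity yields (2) for the next layer.

### 3.1 A representer theorem with bounded densities

We make the following assumptions.

**(A1)** $H_L$ is separable and consists of measurable functions, and $K_L$ is bounded. For $l<L$, the kernel $K_l$ is Lipschitz on bounded subsets of $D_l\times D_l$.

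**(A2)** $\mathcal L:Y\times\mathbb R^{d_1}\to[0,\infty)$ is measurable and $\int\mathcal L(y,0)\,dP<\infty$. For every $\rho>0$ there is a $P$-integrable $b:Y\to(0,\infty)$ with $|\mathcal L(y,t)-\mathcal L(y,t')|\le b(y)|t-t'|$ for $|t|,|t'|\le\rho$.

**(A3)** Each $\Theta_l:[0,\infty)\to[0,\infty)$ is lower semicontinuous with $\Theta_l(0)=0$. There is $\lambda>0$ such that all functions $s\mapsto\Theta_l(s)-\lambda s$ are nondecreasing.

Fix $r>0$. Every minimizer satisfies $\lambda\|f_l\|^2\le J(0)$, so any $r\ge\sqrt{J(0)/\lambda}$ bounds the norms of its layers. Applying $|\psi(u)|\le\|K_l(u,u)\|^{1/2}\|\psi\|$ for $l=L,\dots,1$, we find $\rho>0$ such that $|g_{l:L}(x)|\le\rho$ for all $l$, all $x$ and all tuples $g$ with $\max_j\|g_j\|\le r+1$.

Put $B_L=\Omega$ and $B_l=\{u\in D_l:|u|\le\rho\}$ for $l<L$. Choose $\kappa,\Lambda>0$ such that, for $u,v,w\in B_l$,

$$\|K_l(u,u)\|\le\kappa^2\quad(l\le L),\qquad\|K_l(u,w)-K_l(v,w)\|\le\Lambda|u-v|\quad(l<L).\tag{3}$$

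Take $b$ from (A2) and set

$$\beta=\int b\,dP,\qquad\alpha_l=\frac1\Lambda\Big(\frac{\Lambda\beta}{2\lambda}\Big)^{2^{l-1}},\qquad\text{so that}\qquad\alpha_l=\frac{\beta}{2\lambda}\prod_{j<l}\Lambda\alpha_j.\tag{4}$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) $J$ has a minimizer.*

*(b) Every layerwise minimal tuple $f$ with $\max_l\|f_l\|\le r$ satisfies (2) with*

$$|a_l(x,y)|\le\alpha_l\,b(y)/\beta,\qquad l=1,\dots,L.$$

*In particular $\|a_l\|_{L_1}\le\alpha_l$. For $l<L$, the function $f_l$ is Lipschitz on $B_l$ with constant $\Lambda\alpha_l$.*

*Proof.* (a) A minimizing sequence $f^n$ is bounded by (A3). We may therefore assume that $f^n_l\to f_l$ weakly for each $l$. If $l<L$ and $u_n\to u$ in $D_l$, then $K_l(\cdot,u_n)c\to K_l(\cdot,u)c$ in norm because $K_l$ is continuous. Hence $f_l^n(u_n)\to f_l(u)$. It follows that $f^n_{1:L}\to f_{1:L}$ pointwise. Fatou's lemma and the lower semicontinuity and monotonicity of the $\Theta_l$ give $J(f)\le\liminf J(f^n)$. Note that this argument uses only the continuity of the outer kernels.

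(b) Suppose the claims hold for the layers $1,\dots,l-1$, which is no condition for $l=1$. Write $z=f_{l+1:L}$. Let $\psi\in H_l$ satisfy $\langle f_l,\psi\rangle>0$, and replace $f_l$ by $f_l-t\psi$ with small $t>0$.

The input of each layer $j$ stays in $B_j$, and the output has modulus at most $\rho$. By the induction hypothesis and (A2), the risk increases by at most

$$t\,\Big(\prod_{j<l}\Lambda\alpha_j\Big)\int b(y)\,|\psi(z(x))|\,dP.$$

The squared norm of layer $l$ decreases by $2t\langle f_l,\psi\rangle-t^2\|\psi\|^2>0$. By (A3), the penalty decreases by at least $\lambda$ times this amount. Since $J$ does not decrease, dividing by $t$, letting $t\to0$ and using (4) gives

$$|\langle f_l,\psi\rangle|\le\frac{\alpha_l}{\beta}\,\big\|b\cdot(\psi\circ z)\big\|_{L_1(P;\mathbb R^{d_l})}.$$

By symmetry this holds for all $\psi\in H_l$.

Thus $b\cdot(\psi\circ z)\mapsto\langle f_l,\psi\rangle$ is a well-defined linear functional of norm at most $\alpha_l/\beta$ on a subspace of $L_1(P;\mathbb R^{d_l})$. By the Hahn–Banach theorem and the duality of $L_1$ and $L_\infty$, there is a measurable $\xi$ with $|\xi|\le\alpha_l/\beta$ such that, with $a_l=b\,\xi$,

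$$\langle f_l,\psi\rangle=\int a_l(x,y)^T\psi(z(x))\,dP\qquad\text{for all }\psi\in H_l.\tag{5}$$

The map $(x,y)\mapsto K_l(\cdot,z(x))a_l(x,y)$ is weakly measurable and has norm at most $\kappa|a_l|$. The space $H_l$ is separable, for $l<L$ because $K_l$ is continuous. So the map is Bochner integrable, and (5) is the same as (2). Finally, for $l<L$, (2) and (3) give $|f_l(u)-f_l(v)|\le\Lambda\alpha_l|u-v|$ on $B_l$. This closes the induction. ∎

For convex domains $D_l$, the hypotheses of [3, Theorem 2] imply (A1)–(A3), so Theorem 1 contains that result. It also covers Laplace and tensor-product Matérn kernels, the hinge and $\varepsilon$-insensitive losses, and nonconvex losses such as the ramp loss. For an empirical measure of $N$ points it sharpens (1): the coefficients can be chosen with

$$|c_{l,i}|\le\frac{\alpha_l\,b(y_i)}{\beta N},\qquad\sum_{i=1}^N|c_{l,i}|\le\alpha_l,\tag{6}$$

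however ill-conditioned the kernel matrices are.

### 3.2 Necessity of the Lipschitz condition

In this subsection and in Appendix A we consider least-squares regression. Let $\Omega=[-1,1]^d$, $Y=\mathbb R$, $d_1=1$ and $D_l=\mathbb R^{d_{l+1}}$ for $l<L$. Let $\mathcal L(y,t)=(y-t)^2$ and $\Theta_l(s)=\lambda_ls$. The depth, the hidden dimensions and the $\lambda_l>0$ are arbitrary but fixed. The kernels are Gaussian mixtures,

$$K_l(u,v)=\phi_l(|u-v|)\,I,\qquad\phi_l(t)=\int_{[0,\infty)}e^{-st^2}\,d\nu_l(s),\tag{7}$$

where $\nu_l$ is a finite positive measure with $\nu_l((0,\infty))>0$. By Schoenberg's theorem, see [16, Chapter 7], these are exactly the nonconstant continuous radial kernels that are positive definite in every dimension.

Let $\mathcal P$ be the space of Borel probability measures on $\Omega\times\mathbb R$ with $\int y^2\,dP<\infty$, equipped with the quadratic Wasserstein distance. It is complete, and the finitely supported measures are dense in it. Convergence in $\mathcal P$ means convergence of the integrals of all continuous functions of at most quadratic growth, see [14, Chapter 6].

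We write $J_P$ for $J$. Minimizers exist by the proof of Theorem 1(a). Let $\mathcal O$ be the set of *nontrivial* distributions, meaning those $P\in\mathcal P$ for which no minimizer has a constant composition $f_{1:L}$.

**Theorem 2.** *The following statements are equivalent.*

*(i) The functions $\phi_1,\dots,\phi_{L-1}$ are Lipschitz.*

*(ii) For every $P\in\mathcal P$, every minimizer of $J_P$ satisfies (2) in every layer.*

*(iii) For every $P\in\mathcal P$, some minimizer of $J_P$ satisfies*

$$f_L=\int_\Omega K_L(\cdot,x)\,d\mu(x)\quad\text{for some finite }\mathbb R^{d_L}\text{-valued Borel measure }\mu.\tag{8}$$

*If (i) fails, then $\mathcal O$ is open and nonempty, and the distributions $P$ for which no minimizer satisfies (8) form a dense $G_\delta$ subset of $\mathcal O$. For each such $P$ and all finitely supported $P_N\to P$, the coefficients in (1) of any minimizers of $J_{P_N}$ satisfy $\sum_i|c_{L,i}|\to\infty$.*

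*Proof.* Theorem 1 with $b(y)=2|y|+2\rho$ shows that (i) implies (ii). Given (ii), the $\Omega$-marginal of $a_L\,dP$ is a measure as required in (iii).

Now let (i) fail, so that $L\ge2$. For $M\in\mathbb N$ let $\mathcal C_M$ be the set of $P\in\mathcal P$ for which some minimizer satisfies (8) with total variation $|\mu|(\Omega)\le M$.

A minimizer with constant composition has $f_L=0$. Otherwise we could set all inner layers to zero and translate $f_1$, keeping the composition and lowering the penalty. Hence the distributions for which no minimizer satisfies (8) form the set $\mathcal O\setminus\bigcup_M\mathcal C_M$.

In Appendix A we prove that $\mathcal O$ is open and nonempty and that each $\mathcal C_M$ is closed (Lemma 8). We also prove that each $\mathcal C_M\cap\mathcal O$ has empty interior (Lemma 10). By Baire's theorem, $\mathcal O\setminus\bigcup_M\mathcal C_M$ is a dense $G_\delta$ subset of $\mathcal O$. In particular, (iii) fails. If $P$ lies in this set and $P_N\to P$, then for each $M$ we have $P_N\notin\mathcal C_M$ for large $N$. This is the last claim. ∎

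For outer kernels $\exp(-|u-v|^\tau)$ with $0<\tau\le2$, the infinite-sample representer theorem therefore holds precisely when $\tau\ge1$. For outer Matérn kernels it holds precisely when the smoothness parameter is at least $1/2$. In both families the Laplace kernel is the endpoint.

Empirical measures of independent samples from $P\in\mathcal P$ converge to $P$ almost surely. The same threshold thus governs the finite-sample theorem. Under (i), the coefficient sums stay bounded as $N\to\infty$ by (6). Otherwise they diverge almost surely for generic $P\in\mathcal O$.

### 3.3 A representer theorem with a sample-independent number of centers

We return to (A1)–(A3). The next lemma combines two known arguments. One is the recursion for the orthogonal greedy algorithm from [6, 1], see [11] for kernel integrals. The other is the averaging over iterations by which [17] gains a factor $m^{-1/2}$ for $f$-greedy interpolation.

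**Lemma 3.** *Let $H$ be an RKHS with matrix-valued kernel $K$, and let $\|K(z,z)\|\le\kappa^2$ on a nonempty subset $Z$ of its domain. Write $\|\psi\|_Z=\sup_Z|\psi|$. Suppose that $f\in H$, $\alpha>0$ and $\eta\ge0$ satisfy*

$$\langle f,\psi\rangle\le\alpha\|\psi\|_Z+\eta\|\psi\|\qquad\text{for all }\psi\in H.$$

*Then for every $m\ge1$ there are at most $m$ points $z_i\in Z$ such that the orthogonal projection $g$ of $f$ onto the span of all $K(\cdot,z_i)c$ satisfies*

$$\|f-g\|_Z\le\frac{2\kappa\eta}{\sqrt m}+\frac{8\kappa^2\alpha}{m}.$$

*Proof.* Let $e_j$ be the residual of the projection after $j$ points have been chosen, with $e_0=f$. Put $E_j=\|e_j\|^2$ and $s_j=\|e_j\|_Z$. Choose $z_{j+1}\in Z$ with $|e_j(z_{j+1})|^2\ge s_j^2/2$. Since $e_{j+1}(z_{j+1})=0$ and $\|e_j-e_{j+1}\|^2=E_j-E_{j+1}$, we get

$$s_j^2\le2\kappa^2(E_j-E_{j+1}).\tag{9}$$

Moreover, $E_j=\langle f,e_j\rangle\le\alpha s_j+(\eta^2+E_j)/2$. So the nonincreasing sequence $u_j=E_j-\eta^2$ satisfies $u_j\le2\alpha s_j$.

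Let $k=\lceil m/2\rceil$ and $A=8\kappa^2\alpha^2$. If $u_k>0$, then (9) gives $u_j-u_{j+1}\ge u_j^2/A\ge u_ju_{j+1}/A$ for $j<k$. Hence $1/u_{j+1}\ge1/u_j+1/A$, and $u_k\le A/k$. Whatever the sign of $u_k$, we obtain $E_k\le\eta^2+2A/m$.

Now sum (9) over $j=k,\dots,m$. There are at least $m/2$ terms, so one of them satisfies

$$s_j^2\le\frac{4\kappa^2E_k}{m}\le\frac{4\kappa^2\eta^2}{m}+\frac{64\kappa^4\alpha^2}{m^2}.\qquad∎$$

In a composition, compressing an inner layer moves the admissible centers of all later layers. For Lipschitz kernels, a displacement of order $1/m$ leads to $\eta$ of order $m^{-1/2}$. The two terms in Lemma 3 then have the same order, and the rate survives every layer.

**Theorem 4.** *Assume (A1)–(A3), and let $f$ be as in Theorem 1(b). Let $X\subseteq\Omega$ be measurable with $P(X\times Y)=1$. For every $m\ge1$ there are points $x_{l,i}\in X$ and a tuple $g$ with $\|g_l\|\le\|f_l\|$ and*

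$$g_l=\sum_{i=1}^mK_l\big(\cdot,g_{l+1:L}(x_{l,i})\big)c_{l,i},\qquad l=1,\dots,L,\tag{10}$$

*such that*

$$\sup_{x\in X}|g_{1:L}(x)-f_{1:L}(x)|\le\frac Cm,\qquad J(g)\le J(f)+\frac{\beta C}{m},\qquad C=10\kappa^2\sum_{l=1}^L(2\Lambda)^{l-1}\alpha_1\cdots\alpha_l.$$

*Proof.* We construct $g_L,\dots,g_1$ in this order. Put $\varepsilon_l=\sup_X|g_{l:L}-f_{l:L}|$ and $\varepsilon_{L+1}=0$. Suppose $g_{l+1},\dots,g_L$ have been found. Their norms are at most $r$, so $Z=g_{l+1:L}(X)$ is contained in $B_l$.

For $l<L$, $u,v\in B_l$ and $\psi\in H_l$, the reproducing property and (3) give

$$|\psi(u)-\psi(v)|^2\le\|K_l(u,u)-K_l(v,u)-K_l(u,v)+K_l(v,v)\|\,\|\psi\|^2\le2\Lambda|u-v|\,\|\psi\|^2.$$

We use this with $u=f_{l+1:L}(x)$ and $v=g_{l+1:L}(x)$ in (5) and obtain

$$\langle f_l,\psi\rangle\le\alpha_l\|\psi\|_Z+\alpha_l\sqrt{2\Lambda\varepsilon_{l+1}}\,\|\psi\|.$$

For $l=L$ this inequality follows directly from (5).

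Let $g_l$ be the projection of $f_l$ given by Lemma 3. It has the form (10), and $\|g_l\|\le\|f_l\|$. Since $f_l$ is $\Lambda\alpha_l$-Lipschitz on $B_l$ for $l<L$,

$$\varepsilon_l\le\Lambda\alpha_l\varepsilon_{l+1}+2\kappa\alpha_l\sqrt{\frac{2\Lambda\varepsilon_{l+1}}m}+\frac{8\kappa^2\alpha_l}m\le2\Lambda\alpha_l\varepsilon_{l+1}+\frac{10\kappa^2\alpha_l}m.$$

The last step uses $2\sqrt{st}\le s+t$ with $s=\Lambda\varepsilon_{l+1}$ and $t=2\kappa^2/m$. Iterating gives $\varepsilon_1\le C/m$. By (A2) the risk grows by at most $\beta\varepsilon_1$, and no penalty grows. ∎

For an empirical measure, take $X=\{x_1,\dots,x_N\}$. Then the ansatz (1) contains an $\varepsilon$-minimizer with at most $\lceil\beta C/\varepsilon\rceil$ nonzero coefficient vectors per layer. The constant depends only on $L,\kappa,\Lambda,\beta$ and $\lambda$. Neither $N$ nor any dimension enters otherwise. With $X=\Omega$, the approximation is uniform on the whole input space.

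### 3.4 Relation to other sparse representations

The representer theorems of [2, 3, 4, 8, 10] describe exact minimizers by a number of terms that grows with $N$. Theorem 4 allows an error and removes that growth. For $L=1$ it is essentially a consequence of the greedy theory cited above. Its new content is that the exponent of $m$ is the same at every depth, even when the RKHS functions are only Hölder continuous.

Greedy selection of the outer centers of a trained deep kernel is studied in [9], whereas Theorem 4 selects centers in all layers. For sufficiently smooth neural networks, [15] obtains compressed widths of order $(\log(1/\varepsilon))^d$ in input dimension $d$. That is a better dependence on $\varepsilon$, but it relies on smoothness and deteriorates with $d$.

## 4 The effects of sparsity and depth

In both examples below, all $d_l=1$, $\mathcal L(y,t)=|y-t|$ and $\Theta_l(s)=\lambda s$. Thus we may take $b=\beta=1$.

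### 4.1 The number of centers

**Proposition 5.** *For all $L,m\ge1$ there is a finite-sample problem satisfying (A1)–(A3), with $r=\sqrt{J(0)/\lambda}$ and $\kappa,\Lambda,\lambda$ depending only on $L$, such that every tuple of the form (10) satisfies*

$$J(g)\ge\min J+\frac{1}{64\,(2L)^L\,m}.$$

*Proof.* Let $N=2m$, $\Omega=\{1,\dots,N\}$ and $\lambda=1/(4L)$, and let $P$ be uniform on $\Omega\times\{1\}$. Take $K_L(i,j)=1+\mathbf 1_{i=j}$, and $K_l(u,v)=uv$ for $l<L$. Then $J(0)=1$, and the constants depend only on $L$.

Every tuple has the form $g_l(u)=w_lu$ for $l<L$ and $g_L=\sum_ic_iK_L(\cdot,i)$. With $s=\sum_ic_i$ we have

$$\|g_l\|=|w_l|,\qquad g_L(i)=s+c_i,\qquad\|g_L\|^2=s^2+\sum_ic_i^2.$$

The choice $w_l=1$, $c_i=1/(N+1)$ has zero risk and shows that $\min J\le1/4$. We may therefore assume $J(g)\le1/2$.

Then $w_l^2\le2L$, and the mean output $w_1\cdots w_{L-1}\,s\,(1+1/N)$ is at least $1/2$. Hence $s^2\ge(2L)^{1-L}/16$. Replacing every $c_i$ by $s/N$ does not increase the risk, by Jensen's inequality. If at most $m$ of the $c_i$ are nonzero, then $\sum_ic_i^2\ge s^2/m$, so the replacement lowers the penalty by at least $\lambda s^2/(2m)$. This gives the claim. ∎

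Hence the worst-case number of centers per layer needed for accuracy $\varepsilon$ is of exact order $1/\varepsilon$ at every depth.

### 4.2 The size of the densities

**Proposition 6.** *Let $K_l(u,v)=e^{-|u-v|}$ on $\mathbb R$ for all $l$, and let $\lambda=1/(8L)$. There is a two-point distribution for which every representation (2) of every minimizer satisfies*

$$\prod_{l=1}^L\|a_l\|_{L_1}\ge2^{2^L-2}.$$

*Proof.* Let $t_0=2^{-2^L}$ and let $P$ be uniform on $\pm(t_0,1/2)$. For $0<t\le1/2$, the function

$$\sqrt t\;\frac{e^{-|\cdot-t|}-e^{-|\cdot+t|}}{1-e^{-2t}}$$

maps $\pm t$ to $\pm\sqrt t$ and has squared norm $2t/(1-e^{-2t})\le2$. A composition of $L$ such functions fits the data, so $\min J\le1/4$. A minimizer therefore has $f_{1:L}(t_0)-f_{1:L}(-t_0)\ge1/2$. By (2), each $f_l$ is Lipschitz with constant $\|a_l\|_{L_1}$. The product of these constants is thus at least $1/(4t_0)$. ∎

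In this example Theorem 1, with $\Lambda=1$, gives the upper bound $(4L)^{2^L-1}$ for the same product. So the doubly exponential growth in (4) does occur.

## 5 Conclusion

We proved existence and an integral representation with bounded densities for deep kernel learning with locally Lipschitz outer kernels and losses. For Gaussian mixture kernels, Lipschitz continuity of the outer kernels is necessary and sufficient. The density bounds lead to a representation with $O(1/\varepsilon)$ centers per layer for any sample size, and this order is optimal.

Two questions remain. Our necessity result concerns radial kernels and the least-squares loss, and we do not know a characterization for arbitrary continuous kernels. Also, Theorem 4 compresses a given minimizer. It does not address the nonconvex problem of finding one.

## Appendix A: Remainder of the proof of Theorem 2

We work in the setting of Section 3.2. We also use $J_Q$ for positive multiples $Q$ of elements of $\mathcal P$, and we write $W(Q)=\min J_Q$. Let $\omega_l(t)=\phi_l(0)-\phi_l(t)$. In Lemmas 7 and 9 we drop the index $l$.

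**Lemma 7.** *The function $\omega$ is continuous, increasing, and $C^1$ on $(0,\infty)$. Moreover:*

*(a) $\omega(ct)\ge\min\{1,c^2\}\,\omega(t)$ for $c,t>0$.*

*(b) If $\phi$ is not Lipschitz, then $\omega(t_k)/t_k\to\infty$ for some sequence $t_k\downarrow0$.*

*(c) $\iint\phi(|u-v|)\,d\mu(u)\,d\mu(v)>0$ for every finite signed measure $\mu\ne0$. In particular, kernel matrices at distinct points are invertible, and the measure in (8) is unique.*

*Proof.* The regularity follows from (7) by dominated convergence. Part (a) holds because $1-e^{-x}$ is increasing and concave and vanishes at $0$.

The inequality $xe^{-x}\le1-e^{-x}$ gives $\omega'(t)\le2\omega(t)/t$. Since $\omega$ is bounded, $\phi$ is Lipschitz whenever $\omega(t)/t$ is bounded near $0$. This proves (b).

For $s>0$, the integral $\iint e^{-s|u-v|^2}d\mu\,d\mu$ equals the integral of $|\hat\mu|^2$ against a Gaussian density, so it is positive. For $s=0$ it is nonnegative. Integration in $s$ gives (c). ∎

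**Lemma 8.** *Let $P_n\to P$ in $\mathcal P$, let $c_n\to1$, and let $f^n$ minimize $J_{c_nP_n}$. Then $W(c_nP_n)\to W(P)$. A subsequence of $f^n$ converges weakly to a minimizer $f$ of $J_P$, with $f^n_{1:L}\to f_{1:L}$ uniformly on $\Omega$. Furthermore, each $\mathcal C_M$ is closed, and $\mathcal O$ is open and nonempty.*

*Proof.* Comparison with the zero tuple shows that the $f^n$ are bounded. Pass to a subsequence with weak limit $f$. Bounded subsets of $H_l$ are uniformly bounded and equicontinuous, because $|\psi(u)-\psi(v)|^2\le2\omega_l(|u-v|)\|\psi\|^2$. Hence the layers converge locally uniformly, and the compositions converge uniformly on $\Omega$. So the risks converge. For every tuple $g$ we obtain, along the subsequence,

$$J_P(f)\le\liminf W(c_nP_n)\le\limsup W(c_nP_n)\le\lim J_{c_nP_n}(g)=J_P(g).$$

Thus $f$ is a minimizer. Taking $g=f$ and applying the argument to arbitrary subsequences gives $W(c_nP_n)\to W(P)$.

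Suppose that each $f_L^n$ satisfies (8) with $|\mu_n|(\Omega)\le M$. Since $\Omega$ is compact, a subsequence of $\mu_n$ has a weak-$*$ limit. This limit has total variation at most $M$ and represents $f_L$. So $\mathcal C_M$ is closed. Uniform limits of constants are constant, so the complement of $\mathcal O$ is closed as well.

Finally, fix $x\ne x'$ in $\Omega$. By Lemma 7(c), there is a tuple $g$ with $g_{1:L}(x)=1$ and $g_{1:L}(x')=-1$. Let $P$ be uniform on $(x,\bar y)$ and $(x',-\bar y)$. For large $\bar y$ we have $J_P(g)=(\bar y-1)^2+\sum_l\lambda_l\|g_l\|^2<\bar y^2$. Every constant has risk at least $\bar y^2$, so $P\in\mathcal O$. ∎

The next lemma is a lower bound for the power function of kernel interpolation, cf. [16]. It shows that a rough kernel can change one function value at little cost, even next to a point where the value is fixed.

**Lemma 9.** *Let $S$ be a finite subset of the domain and let $u_0\in S$. There is $t_*>0$ with the following property. If $u$ lies in the domain and $t=|u-u_0|$ satisfies $0<t\le t_*$ and $\omega(t)\ge t$, then the scalar RKHS of $\phi$ contains a function $\psi$ with*

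$$\psi|_S=0,\qquad\psi(u)=1,\qquad\|\psi\|^2\le1/\omega(t).$$

*Proof.* Let $k=\phi(|\cdot-u|)-\phi(|\cdot-u_0|)$, so that $\|k\|^2=2\omega(t)$. We have $|k(u_0)|=\omega(t)$. At the other points of $S$ we have $k=O(t)$, because $\phi$ is $C^1$ away from $0$. Hence $k=O(\omega(t))$ on $S$.

Let $\Pi$ be the orthogonal projection onto the span of the kernel translates at $S$. The kernel matrix of $S$ is fixed and invertible, so $\|\Pi k\|=O(\omega(t))$. Therefore $k^\perp=k-\Pi k$ satisfies $\|k^\perp\|^2\ge\omega(t)$ for small $t$. It vanishes on $S$, and so $k^\perp(u)=\langle k^\perp,k\rangle=\|k^\perp\|^2$. Take $\psi=k^\perp/\|k^\perp\|^2$. ∎

**Lemma 10.** *If $\phi_l$ is not Lipschitz for some $l<L$, then $\mathcal C_M\cap\mathcal O$ has empty interior for every $M$.*

*Proof.* Suppose that $\mathcal C_M\cap\mathcal O$ contains a nonempty open set $\mathcal U$. We add two coincident inputs with different labels to a distribution in $\mathcal U$ and move them apart. The bound $M$ limits how fast the optimal value can fall, and the rough layer makes it fall faster.

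*Step 1: the perturbation.* Choose a finitely supported $P\in\mathcal U$, with distinct inputs $x_1,\dots,x_n$. For $0<p<1/2$ let $Q=(1-2p)P$, let $f$ minimize $J_Q$, and put $F=f_{1:L}$. Comparison with the zero tuple gives $|F|\le R$, where $R^2=\phi_1(0)\lambda_1^{-1}\int y^2\,dP$.

We fix $p$ so small that

- $F$ is nonconstant, which is possible by Lemma 8 because $P\in\mathcal O$;
- $Q+p\delta_\zeta+p\delta_{\zeta'}\in\mathcal U$ for all $\zeta,\zeta'\in\Omega\times[-R-1,R+1]$.

By (1), each $f_j$ is a finite sum of kernel translates with centers $f_{j+1:L}(x_i)$. It is differentiable away from these centers. Let $x$ be an interior point of $\Omega$ with $F(x)\notin\{F(x_1),\dots,F(x_n)\}$. Then $f_{j+1:L}(x)$ is not a center for any $j$, so every $f_j$ is differentiable at $f_{j+1:L}(x)$.

Since $F$ is continuous and nonconstant, there is a segment in the interior of $\Omega$ on which $F$ avoids the values $F(x_i)$ and has different values at the endpoints. The mean value theorem gives a point $x_0$ on this segment and a unit vector $\theta$ with $\gamma:=\partial_\theta F(x_0)>0$.

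Choose $h_0>0$ such that $x_0+h\theta\in\Omega\setminus\{x_1,\dots,x_n\}$ for $0\le h\le h_0$. Define

$$P_h=Q+p\,\delta_{(x_0,\,F(x_0)-1)}+p\,\delta_{(x_0+h\theta,\,F(x_0)+1)}\in\mathcal U,\qquad\sigma(h)=\max\{h,\omega_L(h)\}.$$

For every tuple $g$ we have $J_{P_0}(g)=J_Q(g)+2p+2p\,(g_{1:L}(x_0)-F(x_0))^2$. Consequently,

$$W(P_0)=J_Q(f)+2p.\tag{11}$$

*Step 2: an upper bound for the decrease.* We use an envelope argument in the style of Danskin's theorem.

For $0<h\le h_0$ let $\Gamma(h)$ be the kernel matrix of $\phi_L$ at the $n+2$ distinct inputs of $P_h$. It is invertible and $C^1$ in $h$. The moving point stays away from $x_1,\dots,x_n$. Therefore all entries of $\Gamma'(h)$ have modulus at most $C_0+\omega_L'(h)$, with $C_0\ge0$ independent of $h$.

Fix $h\in(0,h_0]$. Since $P_h\in\mathcal C_M$, some minimizer $g$ of $J_{P_h}$ satisfies (8) with total variation at most $M$. By Lemma 7(c), this measure is the one given by (1). So the coefficient vectors $c_i$ of $g_L$ satisfy $\sum_i|c_i|\le M$. Let $A$ be the matrix with rows $c_i^T$. Then $V=\Gamma(h)A$ lists the values of $g_L$ at the inputs of $P_h$.

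For $0<s<h$, replace $g_L$ by the minimal norm interpolant of the values $V$ at the corresponding inputs of $P_s$. The risk of the new tuple under $P_s$ equals the risk of $g$ under $P_h$. Hence, as $s\uparrow h$,

$$\begin{aligned}W(P_s)-W(P_h)&\le\lambda_L\operatorname{tr}\big(V^T(\Gamma(s)^{-1}-\Gamma(h)^{-1})V\big)\\&=\lambda_L(h-s)\operatorname{tr}\big(A^T\Gamma'(h)A\big)+o(h-s)\\&\le\lambda_LM^2\big(C_0+\omega_L'(h)\big)(h-s)+o(h-s).\end{aligned}$$

Thus the function $h\mapsto W(P_h)+\lambda_LM^2(C_0h+\omega_L(h))$ has a nonnegative lower left Dini derivative at every point of $(0,h_0]$. It is continuous on $[0,h_0]$ by Lemma 8, so it is nondecreasing. We conclude that

$$W(P_0)-W(P_h)\le\lambda_LM^2(C_0+1)\,\sigma(h),\qquad0<h\le h_0.\tag{12}$$

*Step 3: a lower bound for the decrease.* For $j=1,\dots,L$ put

$$u_j=f_{j+1:L}(x_0),\qquad v_j=\partial_\theta f_{j:L}(x_0),\qquad S_j=\{f_{j+1:L}(x_i):0\le i\le n\}.$$

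By the chain rule, $v_j=Df_j(u_j)v_{j+1}$ for $j<L$. Since $v_1=\gamma>0$, all $v_j$ are nonzero. By (1), every element of $H_j$ that vanishes on $S_j$ is orthogonal to $f_j$.

The function $\sigma$ is continuous and strictly increasing with $\sigma(0)=0$. By Lemma 7(b), we can let $h\downarrow0$ along a sequence on which $\sigma=\sigma(h)$ satisfies $\omega_l(\sigma)/\sigma\to\infty$. Fix $T>0$ and write $x=x_0+h\theta$. We define a tuple $g$ that differs from $f$ only in the layers $L$ and $l$.

If $\sigma=h$, let $g_L=f_L$. Otherwise $\sigma=\omega_L(h)>h$. In that case take $\psi$ from Lemma 9 for $\phi_L$, the set $S_L$ and the points $x_0$ and $x$, and let $g_L=f_L+(\sigma-h)\psi\,v_L$. In both cases,

$$\|g_L\|^2\le\|f_L\|^2+|v_L|^2\sigma,\qquad g_L(x)=f_L(x_0)+\sigma v_L+o(\sigma).$$

The input of layer $l$ is therefore $u=g_{l+1:L}(x)=u_l+\sigma v_{l+1}+o(\sigma)$. For $t=|u-u_l|$ we have $t/\sigma\to|v_{l+1}|>0$. Lemma 7(a) gives $\omega_l(t)/\sigma\to\infty$, and in particular $\omega_l(t)\ge t$ eventually.

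Take $\tilde\psi$ from Lemma 9 for $\phi_l$, the set $S_l$ and the points $u_l$ and $u$. Let $g_l=f_l+T\sigma\tilde\psi\,v_l$. Then

$$\|g_l\|^2-\|f_l\|^2\le\frac{T^2|v_l|^2\sigma^2}{\omega_l(t)}=o(\sigma),\qquad g_{l:L}(x)=f_{l:L}(x_0)+(1+T)\sigma v_l+o(\sigma).$$

Passing through the remaining layers gives $g_{1:L}(x)=F(x_0)+(1+T)\gamma\sigma+o(\sigma)$. The two corrections vanish on $S_L$ and $S_l$, so $g_{1:L}(x_i)=F(x_i)$ for $0\le i\le n$. With (11) we obtain

$$\begin{aligned}W(P_h)\le J_{P_h}(g)&\le J_Q(f)+\lambda_L|v_L|^2\sigma+p+p\big(1-(1+T)\gamma\sigma\big)^2+o(\sigma)\\&=W(P_0)-\big(2p(1+T)\gamma-\lambda_L|v_L|^2\big)\sigma+o(\sigma).\end{aligned}$$

For sufficiently large $T$ this contradicts (12). The lemma, and with it Theorem 2, is proved. ∎
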